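\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eu}{\mathrm e}
\newcommand{\tF}{\mathsf t_{\times}F}
\newcommand{\ann}{\mathcal A}
\newcommand{\disk}{\mathcal D}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\begin{document}

\title[A short proof of tropical localization]{A short proof of the tropical
localization theorem for meromorphic matrix Laurent series}
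\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A80, 15A18, 30C15, 47A56}

\begin{abstract}
Negri Porzio, Noferini and Robol proved a localization theorem for matrix
Laurent series with finitely many negative powers. If two consecutive tropical
roots are far apart, relative to the condition number of the coefficient that
dominates between them, then they determine an annulus free of eigenvalues and
the number of eigenvalues minus poles that it surrounds. We prove this theorem,
with the same constants, from one geometric series and the scalar argument
principle. The proof also shows that the count of the eigenvalues between two
such annuli remains valid when there are infinitely many negative powers.
\end{abstract}

\maketitle

\section{Introduction}

The moduli of the zeros of a series are closely related to the radii at which
its largest term changes. These radii, now called \emph{tropical roots}, were
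studied at length by Ostrowski in 1940 by means of the Newton
polygon~\cite{os}. For a scalar polynomial, every nonzero root has modulus
within a factor $3$ of a tropical root, and a ratio larger than $9$ between
consecutive tropical roots splits the roots into two groups of known size;
see~\cite{aknr,gs,sb} for modern treatments. In 2013, Bini, Noferini and
Sharify obtained a similar splitting for matrix polynomials whose coefficients
are multiples of unitary matrices~\cite{bns}. In 2015, Noferini, Sharify and
Tisseur treated regular matrix polynomials, for which $3$ becomes $1+2\kappa$,
where $\kappa$ is the condition number of the dominant
coefficient~\cite[Theorem~2.7]{nst}. In 2021, Negri Porzio, Noferini and Robol
extended that result to Laurent series with finitely many negative
powers~\cite[Theorem~3.11]{nnr}. Their proof compares the series with the sum
of the terms along an edge of the Newton polygon. It rests on five auxiliary
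lemmas and on a matrix version of Rouch\'e's theorem.

A second line of work starts in 1881 with Pellet, who compared a polynomial
with just one of its terms~\cite{pel}. His theorem was extended to matrix
polynomials in~\cite{bns,mel}, and in 2026 to matrix Taylor series by Itoh,
Matsushima and Yamada~\cite{imy}. For matrix polynomials, Pellet's bounds are
known to be at least as tight as the tropical ones~\cite{nst}, but their radii
are given only implicitly.

Our purpose is to give a direct proof of the theorem of~\cite{nnr}. We evaluate
the inequality that defines the dominant term at two points, sum a geometric
series, and read off a winding number. The ingredients have precedents.
Isolating one term is Pellet's idea, and bounding the others by a geometric
series is the classical source of the scalar constant $3$. For matrix
polynomials, coefficient bounds like our~\eqref{eq:decay} appear
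in~\cite[Lemma~2.2]{nst} and, in symmetric form, in P\'erez's work on backward
errors~\cite[Proposition~3.4]{per}. The deformation that we use comes from the
textbook proof of Rouch\'e's theorem. Our contribution is to show that these
steps alone give the full theorem, with no appeal to the theory of infinite
Newton polygons or to a matrix version of Rouch\'e's or Pellet's theorem.

Section~\ref{sec:roots} defines the quantities that occur in the theorem.
In Section~\ref{sec:loc} we prove it and compare the argument with the earlier
ones. In Section~\ref{sec:app} we apply the same argument to series with
infinitely many negative powers, and to the sharper radii that occur within the
proof in~\cite{nnr}.

\section{Tropical roots and dominant terms}\label{sec:roots}

Fix a subordinate norm on $\C^{n\times n}$, and write
$\kappa(B)=\norm{B}\norm{B^{-1}}$ for a nonsingular matrix $B$. We denote by
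$\disk(r)$ the disk $\abs\lambda\le r$ and by $\ann(r,r')$ the annulus
$r\le\abs\lambda\le r'$. Throughout,
\[
  F(\lambda)=\sum_{i\in\Z}B_i\lambda^i,\qquad
  B_i\in\C^{n\times n},\qquad b_i:=\norm{B_i},
\]
and the $B_i$ are not all zero. Eigenvalues minus poles of $F$ are counted as
zeros minus poles of $\det F$, with multiplicities.

\begin{definition}[\cite{nnr}]
The tropicalization of $F$ is $\tF(x):=\sup_{i\in\Z}b_ix^i$. Let $D$ be the
interval of those $x>0$ at which it is finite. The positive tropical roots of
$F$ are the interior points of $D$ at which $\tF$ is not differentiable,
together with the endpoints of $D$ that belong to $D$.
\end{definition}

As in~\cite{nnr}, we leave aside the tropical root $0$, so all tropical roots
below are positive. If $x$ is interior to $D$, then $x/\theta,\theta x\in D$
for some $\theta>1$, and
\begin{equation}\label{eq:conv}
  b_ix^i\le\theta^{-\abs i}\max\{\tF(x/\theta),\tF(\theta x)\},
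  \qquad i\in\Z .
\end{equation}
Hence $F$ converges and is holomorphic wherever $\abs\lambda$ is interior
to $D$.

The statement of the theorem refers to the term that dominates between two
tropical roots. For completeness, we check that there is one.

\begin{lemma}\label{lem:dom}
Let $\alpha<\beta$ be consecutive tropical roots of $F$. There is a unique
$k\in\Z$ such that
\begin{equation}\label{eq:dom}
  b_ix^i\le b_kx^k\qquad\text{for all } i\in\Z \text{ and } x\in[\alpha,\beta].
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha<x<\beta$. By~\eqref{eq:conv}, the supremum $\tF(x)>0$ is attained
at some index $k(x)$. The corresponding monomial touches $\tF$ from below at
$x$, where both are differentiable. Therefore $k(x)$ is the derivative of
$u\mapsto\log\tF(\eu^u)$ at $u=\log x$; in particular, it is unique.
Derivatives have the intermediate value property, so this integer does not
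depend on $x$. Each inequality in~\eqref{eq:dom} extends to the endpoints by
continuity.
\end{proof}

We write $\alpha_j<\alpha_{j+1}$ for a pair of consecutive tropical roots,
larger indices denoting larger roots. We let $k_j$ be the integer given by
Lemma~\ref{lem:dom} for this pair, and set $\delta_j:=\alpha_j/\alpha_{j+1}$.
This is the notation of~\cite{nnr}: after taking logarithms, \eqref{eq:dom}
says that $(k_j,\log b_{k_j})$ is the vertex of the Newton polygon between the
slopes $-\log\alpha_j$ and $-\log\alpha_{j+1}$. Either root may be an endpoint
of $D$, that is, a root of infinite multiplicity in the sense of~\cite{nnr}.

\section{Localization of the eigenvalues}\label{sec:loc}

\subsection{The theorem and its proof}

We use two standard facts about scalar functions. First, the winding number of
a closed curve around $0$ does not change under a continuous deformation that
avoids $0$. The second is the argument principle: if $g$ is meromorphic near a
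closed disk and has no zeros or poles on its boundary, then the winding number
of $g$ along the boundary is the number of zeros minus poles inside. For an
annulus, one subtracts the inner winding number from the outer one.

\begin{theorem}\label{thm:main}
Let $F(\lambda)=\sum_{i\ge\ell^-}B_i\lambda^i$ with $\ell^->-\infty$, and let
$\alpha_j<\alpha_{j+1}$ be consecutive tropical roots of $F$ such that
\begin{equation}\label{eq:gap}
  B_{k_j}\text{ is nonsingular}\quad\text{and}\quad
  \delta_j\le q_j^{-2},\qquad\text{where } q_j:=1+2\kappa(B_{k_j}).
\end{equation}
\begin{enumerate}
\item The annulus $\ann(q_j\alpha_j,\alpha_{j+1}/q_j)$ contains no eigenvalue
  of $F$, and the number of eigenvalues minus poles in $\disk(q_j\alpha_j)$
  is $nk_j$.
\item If \eqref{eq:gap} also holds for an index $s>j$, then the annulus
  $\ann(\alpha_{j+1}/q_j,q_s\alpha_s)$ contains exactly $n(k_s-k_j)$
  eigenvalues of $F$.
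\end{enumerate}
\end{theorem}

\begin{proof}
Write $k=k_j$ and $q=q_j$. By~\eqref{eq:gap}, the interval
$[q\alpha_j,\alpha_{j+1}/q]$ is not empty; let $r$ be any point of it. Both
$r/q$ and $rq$ lie in $[\alpha_j,\alpha_{j+1}]$. Taking $x=r/q$
in~\eqref{eq:dom} when $i<k$, and $x=rq$ when $i>k$, gives
\begin{equation}\label{eq:decay}
  b_ir^{i-k}\le b_k\,q^{-\abs{i-k}},
\end{equation}
with strict inequality for $i<\ell^-$. Thus, on the circle $\abs\lambda=r$, we
have $F(\lambda)=\lambda^kB_k(I+E(\lambda))$, where
$E(\lambda):=\sum_{i\ne k}B_k^{-1}B_i\lambda^{i-k}$ satisfies
\begin{equation}\label{eq:small}
  \norm{E(\lambda)}\le\norm{B_k^{-1}}\sum_{i\ne k}b_ir^{i-k}
  <2\kappa(B_k)\sum_{m\ge1}q^{-m}=\frac{2\kappa(B_k)}{q-1}=1 .
\end{equation}
So $\lambda^{nk}\det B_k\,\det(I+\tau E(\lambda))$ does not vanish on the
circle for any $\tau\in[0,1]$. Comparing $\tau=1$ with $\tau=0$, we see that
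$\det F$ has no zeros on the circle and has winding number $nk$ along it.
\begin{enumerate}
\item These circles fill $\ann(q_j\alpha_j,\alpha_{j+1}/q_j)$, which therefore
  contains no eigenvalue. Since $\ell^->-\infty$, the function $\det F$ is
  meromorphic for $\abs\lambda<\alpha_{j+1}$, and the argument principle on
  $\disk(q_j\alpha_j)$ gives the count.
\item The function $\det F$ is holomorphic for
  $\alpha_j<\abs\lambda<\alpha_{s+1}$. Its winding numbers along the circles of
  radii $\alpha_{j+1}/q_j<q_s\alpha_s$ are $nk_j$ and $nk_s$, so it has
  $n(k_s-k_j)$ zeros between them.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem~3.11]{nnr}, where $F$ is assumed
to be regular and only the open annulus is claimed to be free of eigenvalues.
Here regularity, $\det F\not\equiv0$, is a consequence of~\eqref{eq:gap}. As no
boundary circle carries an eigenvalue, the counts are the same for open and for
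closed regions.
\end{remark}

\subsection{Comparison with the earlier arguments}

The proof in~\cite{nnr}, which follows~\cite{nst}, rescales $F$ and compares it
with the sum $S$ of the terms of degrees $k_{j-1},\dots,k_j$. Since $S$ has
nonzero eigenvalues of its own, one must locate them, bound $\norm{S^{-1}}$
away from them, and analyse a quadratic inequality to find the admissible
radii. A matrix Rouch\'e theorem then transfers the count from $S$ to $F$. None
of this is needed for the monomial $B_k\lambda^k$, whose inverse and
determinant are explicit. The constant $1+2\kappa$ arises as the solution of
the linear equation $q-1=2\kappa$ in~\eqref{eq:small}.

The closest alternative is to multiply $F$ by a power of $\lambda$ and invoke
Pellet's theorem for matrix Taylor series~\cite[Theorem~2.3]{imy}. That route
still needs an estimate such as~\eqref{eq:small}, in order to place the
tropical radii relative to the positive zeros of
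$\sum_{i\ne k}b_ix^i-\norm{B_k^{-1}}^{-1}x^k$. In addition, the proof
in~\cite{imy} uses Descartes' rule of signs for infinite series and the
Gohberg--Sigal form of Rouch\'e's theorem~\cite{gosi}. In our proof the zeros
of this auxiliary function never appear, because~\eqref{eq:small} holds on
every circle of the closed annulus. Taking determinants before deforming
reduces the count to a scalar winding number.

\section{Applications}\label{sec:app}

\subsection{Series with infinitely many negative powers}

When $\ell^-=-\infty$, the function $F$ need not be meromorphic in any disk
centred at the origin, and the count in a disk may be meaningless. Winding
numbers are still available, however.

\begin{corollary}\label{cor:two}
Let $F(\lambda)=\sum_{i\in\Z}B_i\lambda^i$, where infinitely many negative
powers are allowed, and suppose that \eqref{eq:gap} holds for two indices
$j<s$. Then $F$ has no eigenvalues in $\ann(q_j\alpha_j,\alpha_{j+1}/q_j)$ or
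in $\ann(q_s\alpha_s,\alpha_{s+1}/q_s)$, and it has exactly $n(k_s-k_j)$
eigenvalues in $\ann(\alpha_{j+1}/q_j,q_s\alpha_s)$.
\end{corollary}

\begin{proof}
Apart from the count in the disk, the proof of Theorem~\ref{thm:main} uses
$\ell^->-\infty$ only to make one of the inequalities~\eqref{eq:decay} strict.
Suppose that they are all equalities for some $r$. Then
$b_ix^i=b_kx^kq^{-\abs{i-k}}(x/r)^{i-k}$ for all $i$, so $D=[r/q,rq]$ and
$\tF(x)=b_kx^k$ on $D$. Hence $F$ has only two tropical roots, which
contradicts $\alpha_j<\alpha_s<\alpha_{s+1}$.
\end{proof}

\begin{example}
The scalar function
\[
  F(\lambda)=\eu^{\lambda}+\eu^{1/\lambda}+999(\lambda+\lambda^{-1})
\]
has an essential singularity at $0$. Here $b_0=2$, $b_{\pm1}=1000$, and
$b_{\pm i}=1/i!$ for $i\ge2$. Set
\[
  \beta:=\min_{i\ge2}\,(1000\cdot i!)^{1/(i-1)}
  =(1000\cdot11!)^{1/10}\approx11.48 .
\]
Then $1/\beta<1<\beta$ are consecutive tropical roots, and the dominant indices
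between them are $-1$ and $1$. Since $\beta>9$, Corollary~\ref{cor:two} shows
that $F$ has exactly two zeros in $\ann(1/3,3)$, and none in
$\ann(3/\beta,1/3)$ or $\ann(3,\beta/3)$.
\end{example}

\subsection{Sharper radii}

The proof in~\cite{nnr} passes through an annulus that can be wider than the
one in the statement. We recover it by evaluating~\eqref{eq:dom} at the
tropical roots themselves. For $0<\alpha<r<\beta$, let
\[
  \varphi(r):=\sum_{m\ge1}\Bigl(\frac{\alpha^m}{r^m}+\frac{r^m}{\beta^m}\Bigr)
  =\frac{\alpha}{r-\alpha}+\frac{r}{\beta-r}.
\]

\begin{proposition}\label{prop:sharp}
Let $0<\alpha<r<\beta$ and $c\ge1$. Consider the series $F$ with finitely many
negative powers for which $\alpha$ and $\beta$ are consecutive tropical roots,
and the coefficient $B_k$ of Lemma~\ref{lem:dom} is nonsingular with
$\kappa(B_k)=c$.
\begin{enumerate}
\item If $c\varphi(r)\le1$, then every such $F$ has no eigenvalue of modulus
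  $r$, and has $nk$ eigenvalues minus poles in $\disk(r)$.
\item If $c\varphi(r)>1$, then, for $n=2$ and the spectral norm, some such $F$
  is regular and has the eigenvalue $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Take $x=\alpha$ in~\eqref{eq:dom} when $i<k$, and $x=\beta$ when $i>k$.
  This replaces~\eqref{eq:small} by $\norm{E(\lambda)}<c\varphi(r)\le1$, and
  the rest of the proof of Theorem~\ref{thm:main} is unchanged.
\item Let $h(\lambda)=\sum_{m=1}^N\bigl((\alpha/\lambda)^m+(\lambda/\beta)^m\bigr)$,
  with $N$ so large that $c\,h(r)\ge1$, and set
  \[
    F(\lambda)=\diag\Bigl(1+h(\lambda),\ \frac1c-\frac{h(\lambda)}{c\,h(r)}\Bigr).
  \]
  The first diagonal entry determines the norm of every coefficient, so
  $\tF(x)=\max\{(\alpha/x)^N,1,(x/\beta)^N\}$. The tropical roots are $\alpha$
  and $\beta$, and the dominant coefficient $B_0=\diag(1,1/c)$ has condition
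  number $c$. Neither diagonal entry vanishes identically, and the second
  vanishes at $r$.\qedhere
\end{enumerate}
\end{proof}

With $\rho=r/\alpha$ and $\delta=\alpha/\beta$, clearing denominators turns
$c\varphi(r)\le1$ into
\[
  \rho^2-\Bigl(2+\frac{1-\delta}{\delta(1+c)}\Bigr)\rho+\frac1\delta\le0 .
\]
For $\delta\le(1+2c)^{-2}$, the zeros of this quadratic are the numbers
$f\le g$ of~\cite[Lemma~2.6]{nst} and~\cite[Lemma~3.10]{nnr}. Item (1) thus
gives their exclusion annulus, with radii $f\alpha$ and $g\alpha$. Item (2)
shows that no other radius between $\alpha$ and $\beta$ can be excluded from
the values of $\alpha$, $\beta$ and $c$ alone.

\section{Conclusion}

Under the gap condition~\eqref{eq:gap}, a matrix Laurent series with finitely
many negative powers equals, throughout the exclusion annulus, its dominant
term times a matrix at distance less than $1$ from the identity. Both parts of
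the localization theorem of~\cite{nnr} follow from this fact and the argument
principle. Since the estimate is made on one circle at a time, it also counts
the eigenvalues between two such gaps when the series is infinite in both
directions, so that no truncation is needed in that case.

\end{document}
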